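# A Short Proof of Submodularity for Optimal Routing and Content Caching in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the joint caching and routing problem of Dehghan et al., in which users obtain unit-size files from in-network caches or over a possibly congested path to a back-end server. Its approximability rests on the theorem that the delay saved by a content placement, under optimal splittable routing, is monotone and submodular. We prove this theorem by recombining two routings and applying the definition of convexity once. The proof uses no optimality conditions, duality or flow decomposition, and it holds for every convex congestion cost. For constant-delay and M/M/1 paths, standard submodular maximization then achieves a fraction $1-1/e$ of the optimal delay saving in expectation. We show that the plain greedy algorithm, for which this factor was originally claimed, guarantees only $1/2$. We also include short proofs that both models are NP-complete.

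## I. Introduction

Caches at the edge of a network reduce delay in two ways. They serve nearby users quickly, and they take load off the shared path to the back-end server. The second effect makes placement difficult to analyze, since storing one more file can change the best route for every user and every other file.

Dehghan et al. [1] studied this problem for a *congestion-insensitive* uncached path (the CI-model) and a *congestion-sensitive* one (the CS-model). They showed that it is NP-complete, but that it amounts to maximizing a monotone submodular function over a matroid. Their paper has no numbered theorem. We take its main theorem to be this submodularity result [1, Lemma 4], together with the resulting approximation guarantee.

The proof in [1] derives a routing threshold from the Karush–Kuhn–Tucker conditions and expresses the delay through that threshold. It then uses two auxiliary lemmas to compare four placements. Our goal is to remove all of these steps. We show that *any* two routings, for placements $X\cup Y$ and $X\cap Y$, can be recombined into routings for $X$ and $Y$ whose combined delay is no larger. Nothing needs to be known about optimal routings.

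The contributions are these:

- We prove submodularity for arbitrary connections, request rates and heterogeneous delays, and for any convex congestion cost (Theorem 1).
- We deduce a randomized $(1-1/e)$-approximation of the delay *saving* for feasible instances of both models (Theorem 2). As in [1], this last step uses a general result on submodular maximization.
- We correct the wording of the guarantee in [1], which attributes the factor $1-1/e$ to the greedy algorithm and to the delay itself. The greedy guarantee is exactly $1/2$ of the saving. The delay itself has no polynomial-time multiplicative approximation unless P = NP.
- For completeness, we reprove the hardness results using known constructions. The single-cache case is reduced to one identity.

Sections II and III give the model and formulation. Sections IV and V treat hardness. Section VI contains the main proof, which needs only the definitions of Sections II and III. Section VII discusses related work, and Section VIII concludes.

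## II. Network Model

The model is that of [1]. There are $N$ users, $K$ unit-size files and $M$ caches, and cache $m$ holds at most $C_m$ files. User $i$ issues requests at rate $\lambda_i$, of which a fraction $q_{ij}$ is for file $j$. Let $\lambda=\sum_i\lambda_i>0$.

Each user is connected to some of the caches and may split her traffic arbitrarily. A request from user $i$ to a connected cache $m$ has delay $d^h_{im}$ on a hit and $d^m_{im}\ge d^h_{im}$ on a miss. A request on the uncached path has access delay $d^b_i$. These delays are finite and nonnegative.

A total load $L$ on the uncached path adds $g(L)$ to the rate-weighted delay. In the CI-model, $g=0$. In the CS-model the path is an M/M/1 queue with service rate $\mu$, so

$$
g(L)=\frac{L}{\mu-L}\quad(L<\mu),\qquad g(L)=+\infty\quad(L\ge\mu).
$$

Both functions are convex. An instance is *feasible* if some placement and routing have finite delay.

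## III. Problem Formulation

Let $S$ be the set of pairs $(j,m)$, each standing for a copy of file $j$ in cache $m$. A *placement* is a set $X\subseteq S$. The placements that respect the capacities are

$$
\mathcal I=\{X\subseteq S:\ |\{j:(j,m)\in X\}|\le C_m\ \text{ for all } m\}.
$$

They are the independent sets of a partition matroid.

A *demand* is a pair $r=(i,j)$, with rate $w_r=\lambda_iq_{ij}$. It has the following *routes*:

- the uncached route, denoted $0$, with delay $d_i^b$;
- a miss route for each connected cache $m$, with delay $d^m_{im}$;
- a hit route for each connected cache $m$, with delay $d^h_{im}$.

The hit route through $m$ is *open under $X$* if $(j,m)\in X$. All other routes are always open. Write $d_r(\rho)$ for the delay of route $\rho$.

A *routing* $P$ assigns to each demand $r$ a probability vector $P_r$ on its routes. Its load and average delay are

$$
L(P)=\sum_r w_rP_r(0),\qquad
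D(P)=\frac1\lambda\Big[\sum_{r,\rho}w_rP_r(\rho)\,d_r(\rho)+g\big(L(P)\big)\Big].\tag{1}
$$

We say that $X$ *allows* $P$ if $P$ uses only routes open under $X$, and we set

$$
D^*(X)=\inf\{D(P): X\text{ allows }P\}.
$$

The joint caching and routing problem is to minimize $D^*(X)$ over $X\in\mathcal I$.

This $D^*$ is the optimal delay of [1]. The only extra freedom here is to take a miss route at a cache that holds the file. That never helps, because moving such traffic to the hit route preserves $L$ and does not increase the delay.

Replacing hits by misses also preserves $L$. Hence, in a feasible instance, $D^*(X)$ is finite for every $X$, including $X=\emptyset$.

**Problem 1** (Delay Decision Problem). *Given an instance with rational data and a rational $d$, is $D^*(X)\le d$ for some $X\in\mathcal I$?*

The next lemma is needed only for the computational statements.

**Lemma 1.** *In both models, $D^*(X)$ and an optimal routing can be computed with polynomially many arithmetic operations, comparisons and square roots. Problem 1 is in NP.*

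*Proof.* Demands of users with no cache must take route $0$. Every other demand $r$ needs only route $0$ and its fastest open cached route. Let $\sigma_r$ be the delay of the latter minus $d_r(0)$.

For a given load $L$, it is optimal to move these demands onto route $0$ in decreasing order of $\sigma_r$. Then $\lambda D$ equals $g(L)$ plus a piecewise linear function of $L$ with at most $NK$ pieces. On a piece of slope $-\sigma$, the minimum is at an endpoint or, in the CS-model with $\sigma>0$, at $L=\mu-\sqrt{\mu/\sigma}$. We take the best of these candidates.

For rational data, each finite candidate value has the form $a+b\sqrt c$ with $a,b,c$ rationals of polynomial size. It can therefore be compared with $d$ exactly, and $X$ is a certificate. ∎

## IV. Congestion-Insensitive Uncached Path

The following reduction is essentially the one used for femtocaching [6]. It starts from an NP-complete problem [5].

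**Problem 2** (Set Splitting). *Given a family of subsets of a finite set, can the elements be colored with two colors so that each subset contains both colors?*

**Lemma 2.** *Problem 1 is NP-complete in the CI-model, even for $d=0$.*

*Proof.* Take one file per color, one unit cache per element and one user per subset. Each user is connected to the caches of her subset and requests both files at rate $1$. Set all hit, uncached and miss delays to $0$, $1$ and $2$, respectively.

Filling an empty cache does no harm, so placements may be taken to be colorings. The optimal delay is zero exactly when every user can reach both files, that is, when every subset contains both colors. ∎

Any multiplicative approximation of the delay would decide whether the optimum is zero. This is why Section VI states its guarantees for the delay saving.

## V. Congestion-Sensitive Uncached Path

### A. Hardness of General Case

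The reduction in Lemma 2 uses only $g\ge0$ and $g(0)=0$. It therefore applies to the CS-model with any $\mu>0$.

### B. Hardness of Single-Cache Case

We adapt the construction of [1, Appendix B]. A suitable finite miss delay lets one identity cover all routings, and we reduce directly from the following NP-complete problem [5].

**Problem 3** (Partition). *Given positive integers $a_1,\dots,a_n$ with sum $W$, do some of them sum to $W/2$?*

**Lemma 3.** *Problem 1 is NP-complete in the CS-model, even with one cache and with each user requesting one file of her own.*

*Proof.* Put $a_{n+1}=\dots=a_{2n}=0$. Connect $2n$ users to a cache of capacity $n$, and set

$$
\lambda_i=\frac{a_i+1}{W+2n},\qquad \mu=\lambda=1,\qquad
d^h_i=4,\qquad d^m_i=4+\frac2{\lambda_i},\qquad d^b_i=\frac1{\lambda_i}.
$$

Let $x_i\in\{0,1\}$ indicate whether the file of user $i$ is cached. Let $p_i$ be the fraction of her traffic sent to the cache, and let $z=\sum_i\lambda_ip_i$. Finite delay requires $z>0$.

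User $i$ contributes $4\lambda_ip_i+1-p_i$ to the delay if $x_i=1$, and $4\lambda_ip_i+1+p_i$ if $x_i=0$. The queue contributes $(1-z)/z$. Summing gives

$$
D=3+\frac{(2z-1)^2}{z}+\sum_{i=1}^{2n}(1-x_i)+\sum_{i=1}^{2n}|p_i-x_i|.
$$

The first sum is at least $n$. Thus $D\le n+3$ if and only if exactly $n$ files are cached, $p=x$ and $z=1/2$. This is achievable exactly when some $n$ of the $2n$ numbers sum to $W/2$. Any solution of Partition can be padded to size $n$ with zeros, so the two problems have the same answer. ∎

## VI. Approximation Algorithms

### A. Submodularity

**Definition 1.** A function $F:2^S\to\mathbb R$ is *monotone* if $F(X)\le F(Y)$ whenever $X\subseteq Y$. It is *submodular* if $F(X)+F(Y)\ge F(X\cup Y)+F(X\cap Y)$ for all $X,Y$.

The diminishing-returns form used in [1] follows by applying this inequality to $X\cup\{s\}$ and $Y$, where $X\subseteq Y$ and $s\notin Y$.

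**Theorem 1.** *For every convex $g:[0,\infty)\to[0,\infty]$ and every feasible instance, $F=-D^*$ is monotone and submodular.*

The idea is to divide a routing for $X\cup Y$ between $X$ and $Y$, and to complete both shares with a routing for $X\cap Y$.

*Proof.* A larger placement allows more routings, so $F$ is monotone.

Let $P$ and $Q$ be routings of finite delay allowed by $X\cup Y$ and $X\cap Y$, respectively. Write $P_r=U_r+A_r+B_r$, where $U_r$ is the part on route $0$, $A_r$ is the part on the other routes open under $X$, and $B_r$ is the rest. The routes used by $B_r$ are open under $Y$.

For $\theta\in[0,1]$, let $\alpha_r\in[0,1]$ be the total mass of $\theta U_r+A_r$, and define

$$
\begin{aligned}
R_r&=\theta U_r+A_r+(1-\alpha_r)Q_r,\\
R'_r&=(1-\theta)U_r+B_r+\alpha_rQ_r.
\end{aligned}\tag{2}
$$

These are probability vectors, $X$ allows $R$, $Y$ allows $R'$, and $R+R'=P+Q$.

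At $\theta=0$ we have $L(R)\le L(Q)$, and at $\theta=1$ we have $L(R)\ge L(P)$. Since $L(R)$ is affine in $\theta$, some $\theta\in[0,1]$ satisfies

$$
L(R)=\theta L(P)+(1-\theta)L(Q).
$$

For this $\theta$, we also have $L(R')=(1-\theta)L(P)+\theta L(Q)$. Convexity gives

$$
g(L(R))+g(L(R'))\le g(L(P))+g(L(Q)).
$$

The remaining term of (1) is linear in the routing, so

$$
D^*(X)+D^*(Y)\le D(R)+D(R')\le D(P)+D(Q).
$$

Taking the infimum over $P$ and $Q$ yields $D^*(X)+D^*(Y)\le D^*(X\cup Y)+D^*(X\cap Y)$. ∎

### B. Performance Guarantees

The *greedy algorithm* starts from the empty set and repeatedly adds an element of largest marginal value among those that preserve independence. In our setting it is Algorithm 1 of [1]. We use two general results.

**Proposition 1.** *Let $f$ be monotone and submodular with $f(\emptyset)=0$, given by a value oracle. Let $(S,\mathcal I)$ be a matroid given by a membership oracle, and let $\mathrm{OPT}=\max_{X\in\mathcal I}f(X)$.*

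1. *A randomized polynomial-time algorithm finds $X\in\mathcal I$ with $\mathbb E f(X)\ge(1-1/e)\,\mathrm{OPT}$* [3].
2. *The greedy algorithm finds $X\in\mathcal I$ with $f(X)\ge\mathrm{OPT}/2$* [4].

Define the *delay saving* by $G(X)=D^*(\emptyset)-D^*(X)$. Its maximizers over $\mathcal I$ are exactly the optimal placements.

**Theorem 2.** *For feasible instances of either model, a randomized algorithm finds $X\in\mathcal I$, and an optimal routing for it, such that*

$$
\mathbb E\,G(X)\ge(1-1/e)\max_{Y\in\mathcal I}G(Y).
$$

*It takes polynomially many steps, counting arithmetic, comparisons and square roots at unit cost. The greedy algorithm achieves the factor $1/2$, and no larger constant holds for it in either model.*

*Proof.* By Theorem 1, $G$ is monotone and submodular, and $G(\emptyset)=0$. Lemma 1 supplies the value oracle and the routing. Proposition 1 then gives both guarantees.

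For the last claim, take two unit caches and two users of rate $1$, where user $i$ requests only file $i$. User 1 is connected to both caches, and user 2 only to cache 1. All uncached delays are $1$ and all miss delays are $2$. The hit delays are $d^h_{11}=0$ and $d^h_{12}=d^h_{21}=\varepsilon\in(0,1)$.

In the CI-model, a request that is not a hit costs $c=1$. In the CS-model take $\mu=1$. Then $g(L)\ge L$, so the uncached path is no better than a miss, and such a request costs $c=2$.

The greedy algorithm first puts file 1 in cache 1. After that, cache 2 cannot help, and the saving is $c/2$. Putting file 1 in cache 2 and file 2 in cache 1 saves $c-\varepsilon$. The ratio tends to $1/2$ as $\varepsilon\to0$. ∎

## VII. Related Work

The model, the hardness statements and the submodularity theorem for the CI- and CS-models are due to Dehghan et al. [1]. Their work has a journal version [2], whose proofs we have not been able to compare with ours. Submodularity for constant delays appears earlier in femtocaching [6]. The survey [14] already quotes the factor $1/2$ for greedy placement with M/M/1 delays, so we claim no novelty for that factor.

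Theorem 1 belongs to a classical family of results saying that alternative sources of supply are substitutes. These include Shapley's theorem for assignments [7], submodularity in transportation and location problems [8], and the network-flow theories of Gale and Politof [9] and of Granot and Veinott [10]. The last of these allows convex costs. Zhou, Jiang and Shen [11] recently treated linear costs through a general criterion for parametric linear programs.

Such results are usually proved in one of two ways. The primal method decomposes the difference of two flows into sign-compatible cycles and distributes the cycles between two new flows. The dual method uses strong duality and then minimizes a jointly submodular function over prices, in the manner of Topkis [12]. A recent dual proof appears in [13], and the threshold argument of [1] is of a similar kind.

We borrow from the primal method the plan of finding $R$ and $R'$ with $R+R'=P+Q$. Our contribution is the explicit choice (2), which we have not seen elsewhere. It replaces the flow network and its decomposition with one linear equation in one unknown. This is possible because hit routes have no bandwidth limit, so only the load $L$ needs to be balanced.

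The two polynomial-time special cases of the CI-model in [1] are independent of the main theorem, and we do not revisit them. Exact algorithms for related placement problems with few caches are given in [15] and [16].

## VIII. Conclusion

Submodularity of joint caching and routing follows from the recombination (2) and the convexity of the congestion cost. Neither the M/M/1 formula nor the structure of optimal routing plays a role. In both models of [1], the resulting guarantees on the delay saving are $1-1/e$ in expectation and $1/2$ for the greedy algorithm. The Appendix extends the proof of submodularity to several queues, including queues for cache misses.

## Appendix: Network with Several Queues

Suppose there are $t$ queues with convex costs $g_1,\dots,g_t:[0,\infty)\to[0,\infty]$. Each uncached or miss route passes through at most one queue, and hit routes pass through none. Let $P_r[k]$ be the mass of $P_r$ on routes through queue $k$, and let $L_k(P)=\sum_rw_rP_r[k]$. Replace $g(L(P))$ in (1) by $\sum_kg_k(L_k(P))$.

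**Lemma 4.** *In this setting, if $D^*(\emptyset)<\infty$, then $-D^*$ is monotone and submodular.*

*Proof.* Proceed as in Theorem 1, with $U_r$ now the part of $P_r$ that passes through queues. For $\theta\in[0,1]^t$, give $R_r$ the share $\theta_k$ of the part through queue $k$, and give $R'_r$ the remainder. Let $\alpha_r(\theta)$ be the total mass that $R_r$ receives from $P_r$, including $A_r$. Complete both vectors with $Q_r$ as in (2). Then

$$
L_k(R)=\theta_kL_k(P)+\big(1-T_k(\theta)\big)L_k(Q),\qquad
T_k(\theta)=\frac{\sum_rw_rQ_r[k]\,\alpha_r(\theta)}{L_k(Q)},
$$

where we set $T_k=0$ if $L_k(Q)=0$.

The map $T$ sends $[0,1]^t$ to itself, is continuous, and preserves the coordinatewise order. Its iterates from $0$ therefore increase to a fixed point. At that point $L_k(R)=\theta_kL_k(P)+(1-\theta_k)L_k(Q)$ for every $k$. Applying convexity to each $g_k$ finishes the proof as before. ∎
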